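# The Subgradient Complexity of ℓ₁ Regression with a Known Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an algorithm minimizing $\|Ax-b\|_1$ may do anything it likes with the $n\times d$ matrix $A$, but learns about $b$ only by evaluating the objective and its subgradient. Clarkson's descent method uses a number of evaluations that grows as $1/\epsilon^2$. This paper shows that, for deterministic algorithms in high dimension, the best possible number is $1/\epsilon$, up to factors polylogarithmic in $d/\epsilon$. Here the allowed error is $\epsilon\|b\|_1$.

For every $d\ge C\epsilon^{-6}$ there is a well-conditioned matrix, with at most two nonzero entries per row, for which every deterministic algorithm needs $\Omega(1/\epsilon)$ exact evaluations. Randomized algorithms need as many if the evaluations may have error $\delta$ and $d\ge C\epsilon^{-6}\delta^{-3}$. Conversely, for every matrix, $O(\epsilon^{-1}\log^{7/2}(d/\epsilon))$ evaluations suffice deterministically, even with errors a small multiple of $\epsilon$. The bounds count evaluations, not arithmetic operations.

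## 1 Introduction

Let $A$ be an $n\times d$ matrix with rows $a_i$, and let $b$ be an $n$-vector. The objective function of $\ell_1$ regression and its standard subgradient are
$$F(x)\equiv\|Ax-b\|_1,\qquad G(x)\equiv A^\top\operatorname{sgn}(Ax-b),$$
where $\operatorname{sgn}0=0$. Write $\hat x$ for a minimizer of $F$.

The deterministic algorithm of Clarkson [Cla05] conditions $A$ and computes a least squares fit. After that it sees the data only through $F$ and $G$. It uses $O(d^4\log(d/\epsilon)/\epsilon^2)$ evaluations to improve a 2-approximation to a $(1+\epsilon)$-approximation. The question here is how far better conditioning and better use of the subgradients can reduce that number.

So as to allow every kind of conditioning, we give the algorithm all of $A$ and charge nothing for computation. A *query* at $x$ returns $F(x)$ and $G(x)$, and a *round* is a batch of queries made together. The goal is an *$\epsilon$-solution*, a vector $x$ with
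$$F(x)\le F(\hat x)+\epsilon\|b\|_1 .$$
If $\|b\|_1\le 2F(\hat x)$, as is arranged in Section 4 of [Cla05], an $\epsilon$-solution is within a ratio $1+2\epsilon$ of optimum.

Put $\|x\|\equiv\|Ax\|_1$, and let $\|g\|_*\equiv\sup\{\langle g,x\rangle:\|x\|\le1\}$. An answer is *$\delta$-accurate* if its value is within $\delta\|b\|_1$ of $F(x)$ and its vector is within $\delta$ of $G(x)$ in $\|\cdot\|_*$. None of these notions is affected by column operations on $A$.

**Related work.** For general Lipschitz convex functions in high dimension, order $1/\epsilon^2$ subgradients are needed [NY83]. The hard functions are maxima of affine functions. Kornowski and Shamir [KS24] prove the same bound for matrix games with one-sided access to the matrix.

For our problem, mirror descent gives $O(\epsilon^{-2}\log(2d))$ queries, and the center of gravity method gives $O(d\log(1/\epsilon))$. Methods for $\ell_1$ regression with rate $1/\epsilon$ are known, for example [Nes09, DLS18]. They smooth the individual residuals, which $F$ and $G$ do not reveal. Other classes of nonsmooth functions that are easier than the worst case appear in [DG24, BGMM26]. We know of no earlier bound of order $1/\epsilon$, with polylogarithmic dependence on $d$, for deterministic queries to $F$ and $G$.

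Lower bounds of order $1/\epsilon$ from chains of absolute values are classical; see Woodworth and Srebro [WS16]. Such bounds hide a basis from the algorithm, which here would mean hiding $A$. The model with $A$ known and $b$ hidden has been studied for queries to single entries of $b$. There the complexity is about $d/\epsilon^2$ [CD21, PPP21].

**Hiding a chain.** Our hard instance is also a chain, but it is encoded entirely in $b$. A real query returns $d+1$ exact numbers, so it is not enough for the unexplored part of the chain to have a small effect on the answers. It must have no effect at all. We arrange this by finding, in the kernel of any short integer matrix, an integer point close to a multiple of a random rank-one sign matrix. The main tool is the reweighting lemma of Cohen et al. [CLM+15].

**Learning the thresholds.** The algorithm keeps a probability distribution for each $b_i$ and takes proximal steps on the resulting model of $F$. Correcting such steps by predicted gradients is the idea of mirror prox and optimistic mirror descent [Nem04, RS13]. Improving a model whenever it predicts badly is also used in [KOS25]. As in [SS00], our iterates are projections onto nested sets of cuts.

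The proximal point typically lies on many kinks of the model, where no single query gives the subgradient that is needed. However, the subdifferential is a zonotope. Artstein-Avidan, Falah and Slomka [AFS24] showed that every point of a zonotope is the midpoint of a vertex and another point of the zonotope. Iterating gives a binary expansion in vertices. We prove a stable version of this fact, so that $O(\log(1/\epsilon))$ queries stand in for any subgradient of the model.

**Detailed bounds.** Let $\epsilon\le1/36$, and let $C$ be a large absolute constant.

1. If $d\ge C\epsilon^{-6}$, there is a matrix for which a deterministic algorithm needs at least $\lfloor 1/(18\epsilon)\rfloor$ exact queries to find an $\epsilon$-solution (Theorem 2.5). This holds even if the algorithm is told the least squares fit, and even though $x=0$ is within a ratio $9/8$ of optimum. With $d$ a larger power of $1/\epsilon$, it holds for rounds of $\operatorname{poly}(1/\epsilon)$ queries.
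2. If $d\ge C\epsilon^{-6}\delta^{-3}$ and answers are only $\delta$-accurate, the same number of queries is needed by a randomized algorithm that succeeds with probability $2/3$ (Theorem 2.6).
3. For every $A$, a deterministic algorithm finds an $\epsilon$-solution with
$$O\big(\epsilon^{-1}\log^{5/2}(d/\epsilon)\log(1/\epsilon)\big)$$
queries, provided the answers are $(\epsilon/2000)$-accurate (Theorem 4.5).

**Outline.** The lower bounds are in Section 2. Section 3 gives the binary expansion, and Section 4 gives the algorithm and its analysis. Section 5 lists what remains open.

## 2 A Hard Regression Problem

### 2.1 The construction

Fix integers $2\le T\le Q$ and $m\ge C_1Q^5$, where $C_1$ is a large absolute constant. Put $M\equiv48Tm^2$ and $d\equiv(T+1)m$. A vector $x$ consists of *layers* $x_0,\dots,x_T\in\mathbb R^m$. The rows of $A$, written as linear forms, are the following.

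- The *source* has $Mm$ copies of $x_{0,u}$ for each $u\in[m]$.
- For $1\le t\le T$, *link $t$* has $4M$ copies of $r=x_{t-1,u}-s\,x_{t,v}$ for each $u,v\in[m]$ and each $s\in\{-1,1\}$.

The vector $b$ is specified by $\sigma_0\in\{-1,1\}^m$ and by integer $m\times m$ matrices $w_1,\dots,w_T$ with entries in $[-M,M]$. The copies of $x_{0,u}$ have $b_i=\sigma_{0,u}$. Writing $w$ for $w_{t,uv}$, the $4M$ copies of $r$ are divided as follows:

- $2(M+sw)$ copies have $b_i=0$;
- $M-sw$ copies have $b_i=2$;
- $M-sw$ copies have $b_i=-2$.

Together these copies contribute
$$2(M+sw)\,|r|+2(M-sw)\max\{2,|r|\}\tag{1}$$
to $F$. A link with $w_t=0$ is called *blank*.

Say that an integer matrix $w$ *fits* a pair of sign vectors $(\sigma,\tau)$ if
$$-M/2\le\sigma_u\tau_vw_{uv}\le M\ \text{ for all }u,v,\qquad\sum_{u,v}(M-\sigma_u\tau_vw_{uv})\le\frac{Mm^2}{8T}.$$

**Lemma 2.1** *We have $4Mm\|x\|_1\le\|Ax\|_1\le16Mm\|x\|_1$ and $\|b\|_1=(8T+1)Mm^2$, and $A^\top b$ depends only on $\sigma_0$.*

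*Suppose $\sigma_1,\dots,\sigma_T$ are sign vectors such that each $w_t$ fits $(\sigma_{t-1},\sigma_t)$. Then $\|b\|_1\le\frac98F(\hat x)$, and every $x$ with $\langle\sigma_T,x_T\rangle\le0$ satisfies*
$$F(x)-F(\hat x)\ge\frac{\|b\|_1}{17T}.\tag{2}$$

In the terminology of [Cla05], a multiple of $A$ is therefore 4-conditioned.

**Proof:** The sum $|p-q|+|p+q|$ lies between $|p|+|q|$ and $2(|p|+|q|)$. So link $t$ contributes between $4Mm$ and $8Mm$ times $\|x_{t-1}\|_1+\|x_t\|_1$ to $\|Ax\|_1$, and the first claim follows. Each pair $(u,v)$ of each link contributes $8M$ to $\|b\|_1$ and nothing to $A^\top b$. The source contributes $Mm^2$ to $\|b\|_1$.

Now let $\alpha_t\equiv\langle\sigma_t,x_t\rangle/m$. Fix a pair $(u,v)$ of link $t$, and put $s^*\equiv\sigma_{t-1,u}\sigma_{t,v}$. The second terms of (1), summed over $s$, are at least $8M$. The first term for $s=s^*$ is at least $M|\sigma_{t-1,u}x_{t-1,u}-\sigma_{t,v}x_{t,v}|$. Summing over $u$ and $v$, link $t$ contributes at least $Mm^2(8+|\alpha_{t-1}-\alpha_t|)$. The source contributes at least $Mm^2|1-\alpha_0|$. Hence
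$$F(x)\ge Mm^2\,(8T+|1-\alpha_T|)$$
for all $x$, and in particular $\|b\|_1\le\frac98F(\hat x)$.

At the point $(\sigma_0,\dots,\sigma_T)$ the source contributes zero. There $r=0$ for $s=s^*$, and $|r|=2$ for $s=-s^*$. So the pair $(u,v)$ contributes $8M+4(M-s^*w_{t,uv})$, which gives
$$F(\hat x)\le Mm^2(8T+1/2).$$
If $\alpha_T\le0$, then $F(x)-F(\hat x)\ge Mm^2/2=\|b\|_1/(16T+2)$, and (2) follows. ∎

### 2.2 Hiding a link

**Lemma 2.2** *For each $x$ there is an integer matrix $\Phi_{t,x}$, with $2m+1$ rows, $m^2$ columns and entries of magnitude at most 8, with the following property. If $\Phi_{t,x}w_t=0$, then link $t$ contributes to $F(x)$ and $G(x)$ exactly what a blank link would.*

**Proof:** With $y\equiv\operatorname{sgn}(Ax-b)$, we have $G(x)=A^\top y$ and $F(x)=\langle A^\top y,x\rangle-\langle b,y\rangle$. It is therefore enough to match the contributions of the link to $\langle b,y\rangle$ and to the $2m$ coordinates of $A^\top y$ that it touches.

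These contributions are affine in $w_t$. Over the copies of $r$, the coefficient of $w_{t,uv}$ in $\sum_i y_i$ is
$$s\,[\,2\operatorname{sgn}r-\operatorname{sgn}(r-2)-\operatorname{sgn}(r+2)\,],\tag{3}$$
an integer of magnitude at most 2. Its coefficient in $\sum_i b_iy_i$ is $2s[\operatorname{sgn}(r+2)-\operatorname{sgn}(r-2)]$, an integer of magnitude at most 4. Summing over the two values of $s$ gives the lemma. ∎

We need the following published result.

**Lemma 2.3** ([CLM+15], Lemma 1) *Let $B$ be a real matrix with $k$ columns, and let $\alpha>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $k/\alpha$ of them different from 1, such that the orthogonal projection onto the column space of $WB$ has all diagonal entries at most $\alpha$.*

**Lemma 2.4** *Let $\Phi$ be an integer matrix with $m^2$ columns, at most $3mQ$ rows, and entries of magnitude at most 8. Let $\sigma$ and $\tau$ be independent uniformly random sign vectors. With probability at least $1-1/m$, some integer matrix $w$ fits $(\sigma,\tau)$ and has $\Phi w=0$.*

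**Proof:** Put
$$\gamma\equiv\frac1{48T},\qquad\alpha\equiv\Big(\frac{\gamma}{12\ln m}\Big)^2,\qquad k\equiv\lceil3mQ\log_2(18m^2)\rceil.$$
Since $m\ge C_1Q^5$ and $T\le Q$, we have $k/\alpha\le\gamma m^2$ when $C_1$ is large enough. In particular $k\le m^2$.

We first pass to a subspace in which rounding is cheap. The subset sums of any $k$ columns of $\Phi$ take at most $(16k+1)^{3mQ}<2^k$ values. Two of them coincide, so those columns support a nonzero kernel vector with entries in $\{0,\pm1\}$. Let $V$ be the span of all kernel vectors with such entries.

The subspace $V$ has codimension less than $k$. Otherwise a matrix with kernel $V$ would have $k$ independent columns, and those coordinates would support no nonzero vector of $V$.

Let $B$ have $k$ columns spanning $V^\perp$. Take $W$ from Lemma 2.3, and let $\Pi$ be the corresponding projection. Define $\xi\in\mathbb R^{m^2}$ by $\xi_{uv}\equiv\sigma_u\tau_v$.

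Each coordinate of $\Pi\xi$ has the form $\sigma^\top P\tau$, where $P$ is a row of $\Pi$ arranged as a square matrix. Since $\Pi$ is a projection, $\|P\|_F^2\le\alpha$. Put $q\equiv\sqrt{12\ln m}$. Apply Hoeffding's inequality to each coordinate of $P\tau$, and then to $\sigma^\top(P\tau)$. Except with probability $2(m+1)e^{-q^2/2}$,
$$|\sigma^\top P\tau|\le q\|P\tau\|_2\le q^2\|P\|_F\le\gamma .$$
So $\|\Pi\xi\|_\infty\le\gamma$, except with probability $2(m+1)m^{-4}\le1/m$. Assume that this bound holds.

The vector $y\equiv W(\xi-\Pi\xi)$ satisfies $B^\top y=0$, so $y\in V$. Every coordinate $j$ has $0\le\xi_jy_j\le1+\gamma$. All but $\gamma m^2$ coordinates have $W_{jj}=1$, and hence $\xi_jy_j\ge1-\gamma$.

Expand $(1-2\gamma)My$ in a basis of $V$ consisting of $\{0,\pm1\}$ vectors, and round each coefficient to the nearest integer. The result is an integer vector $w\in V$ with
$$\|w-(1-2\gamma)My\|_\infty\le m^2/2=\gamma M/2.$$
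Thus $-M/2\le\xi_jw_j\le M$ for all $j$, and $\xi_jw_j\ge(1-4\gamma)M$ for all but $\gamma m^2$ of them. Therefore
$$\sum_j(M-\xi_jw_j)\le6\gamma Mm^2=\frac{Mm^2}{8T}.$$
∎

### 2.3 Analysis of the adversary

**Theorem 2.5** *Let $A$ be the matrix of Section 2.1. Consider a deterministic algorithm that is given $A$ and $A^\top b$, and makes at most $Q$ exact queries in fewer than $T$ rounds. There is a vector $b\in\{0,\pm1,\pm2\}^n$, with $\|b\|_1\le\frac98F(\hat x)$, for which the output satisfies (2).*

**Proof:** Draw $\sigma_0,\dots,\sigma_T$ independently and uniformly. The vector $A^\top b$ is determined by $\sigma_0$, so it can be supplied at the start. We may assume that there are exactly $T-1$ rounds, some possibly empty.

The adversary fixes $w_t$ just after round $t-1$, and fixes $w_1$ at the start. To do so, it stacks the matrices $\Phi_{t,x}$ for all queries made so far into a matrix $\Phi_t$, which has at most $3mQ$ rows. By some fixed rule it picks a $w_t\in\ker\Phi_t$ that fits $(\sigma_{t-1},\sigma_t)$. If there is none, it takes $w_t=0$.

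Round $j$ is answered using $w_1,\dots,w_j$, with all later links blank. By Lemma 2.2, every answer is the true answer for the final vector $b$.

By induction, the answers in round $j$ are functions of $\sigma_0,\dots,\sigma_j$, and the queries in round $j$ are functions of $\sigma_0,\dots,\sigma_{j-1}$. So $\Phi_t$ is independent of the pair $(\sigma_{t-1},\sigma_t)$. By Lemma 2.4, all the $w_t$ fit with probability at least $1-T/m>1/2$.

The output $x$ is independent of $\sigma_T$, so $\langle\sigma_T,x_T\rangle\le0$ with probability at least $1/2$. Some choice of the sign vectors has both properties, and Lemma 2.1 applies to it. ∎

When answers may be slightly wrong, exact cancellation is unnecessary, and the instance can be fixed in advance.

**Theorem 2.6** *Let $0<\delta\le1$, and suppose also that $m\ge C_1Q^5\delta^{-3}$. Consider a randomized algorithm that is given $A$ and $A^\top b$, and makes at most $Q$ queries in fewer than $T$ rounds. There are a vector $b$ with $\|b\|_1\le\frac98F(\hat x)$, and a $\delta$-accurate answer for each point, such that the output satisfies (2) with probability at least $2/5$.*

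**Proof:** Draw the sign vectors as before, and set $w_t\equiv M\sigma_{t-1}\sigma_t^\top$, which fits.

Call link $t$ *quiet* at $x$ if replacing it by a blank link changes $F(x)$ by at most $2\delta Mm^2$, and changes each coordinate of $G(x)$ by at most $2\delta Mm$. The answer at $x$ is computed with every quiet link replaced by a blank one.

This answer is $\delta$-accurate. The error in the value is at most $2\delta TMm^2\le\delta\|b\|_1$. Each coordinate belongs to at most two links, and $\|g\|_*\le\|g\|_\infty/(4Mm)$ by Lemma 2.1, so the error in the subgradient is at most $\delta$.

Let $x$ be independent of $(\sigma_{t-1},\sigma_t)$. By (3), the change in each of the $2m$ coordinates is $\pm M$ times a sum of $m$ independent random signs with coefficients of magnitude at most 4. By (1), the change in the value is a sum of $m$ expressions of the same kind. Hoeffding's inequality shows that link $t$ is quiet at $x$, except with probability $6m\exp(-\delta^2m/8)$.

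Now consider a modified run, with the same coins, in which round $j$ treats all links $t>j$ as blank whether or not they are quiet. Its queries in round $j$ depend only on the coins and on $\sigma_0,\dots,\sigma_{j-1}$. So the modified run equals the true run, except with probability
$$6mQT\exp(-\delta^2m/8)\le6m^2\exp(-m^{1/3}/8)\le1/10 .$$
The output of the modified run is independent of $\sigma_T$. The true output therefore has $\langle\sigma_T,x_T\rangle\le0$ with probability at least $2/5$. Fix sign vectors for which this holds over the coins alone, and apply Lemma 2.1. ∎

Taking $T=Q=\lfloor1/(18\epsilon)\rfloor$ and $m$ as small as allowed gives the first two bounds of the introduction. The number of rows is then polynomial in $d$. For any larger dimension, add new variables, each with $4Mm$ copies of its own coordinate row and with $b_i=0$. Their contribution is known to the algorithm and vanishes at the optimum.

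## 3 Expanding a Subgradient

We now turn to the upper bound. Delete the zero rows of $A$ and factor out its kernel. By Auerbach's lemma, there is a change of variables after which the columns of $A$ have unit $\ell_1$ norm and $\|x\|_\infty\le\|x\|$. The row weights $\omega_i\equiv\|a_i\|_1/d$ then satisfy
$$\sum_i\omega_i=1,\qquad\|a_i\|_\infty\ge\omega_i,\qquad|a_ix|\le d\omega_i\|x\|_\infty\le d\omega_i\|x\|.\tag{4}$$

A *model* assigns to each row a finitely supported probability distribution $\pi_i$ on the real line. Its objective function and subgradient are
$$F_\pi(x)\equiv\sum_i\mathbb E_{\beta\sim\pi_i}|a_ix-\beta|,\qquad G_\pi(x)\equiv\sum_i\mathbb E_{\beta\sim\pi_i}\operatorname{sgn}(a_ix-\beta)\,a_i^\top .$$

Given $0<\rho<1/2$, put
$$J\equiv\lceil\log_2(1/\rho)\rceil,\qquad\lambda\equiv\frac{\rho^3}{3Jd}.$$
The next lemma writes any subgradient of a model as a combination of $J$ evaluations of $G_\pi$. It also leaves freedom to move each evaluation point within a small cube.

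**Lemma 3.1** *Let $g\in\partial F_\pi(z)$. There is a rule that produces centers $c_1,\dots,c_J$, with $c_j$ depending on $\pi,z,g$ and $x_1,\dots,x_{j-1}$, such that the following holds. For any choices of $x_j$ with $\|x_j-c_j\|_\infty\le\lambda$, we have $\|x_j-z\|\le\rho$ for all $j$, and*
$$\Big\|g-\sum_{j=1}^J2^{-j}G_\pi(x_j)\Big\|_*\le5\rho .$$

**Proof:** Let $k$ range over the pairs $(i,\beta)$ with $\beta$ in the support of $\pi_i$. Write $\pi_k\equiv\pi_i(\beta)$, $a_k\equiv a_i$, $\omega_k\equiv\omega_i$, and $r_k(x)\equiv a_ix-\beta$. For a vector $y$ indexed by $k$, let $\Lambda y\equiv\sum_k\pi_ky_ka_k^\top$. Then $\|\Lambda y\|_*\le\|y\|_\infty$ and $\sum_k\pi_k\omega_k=1$.

Put $\theta\equiv\rho^2/(3J)$. Say that $y$ is *adapted* to $c$ if $\|y\|_\infty\le1$, and $y_k=\operatorname{sgn}r_k(c)$ whenever $|r_k(c)|\ge\theta\omega_k$. Since $g\in\partial F_\pi(z)$, we can write $g=\Lambda y^1$ with $y^1$ adapted to $c_0\equiv z$.

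Let $H_k$ be the Huber function
$$H_k(r)\equiv\begin{cases}r^2/(2\theta\omega_k)+\theta\omega_k/2&|r|\le\theta\omega_k,\\ |r|&\text{otherwise.}\end{cases}$$
Given $y^j$ adapted to $c_{j-1}$, choose $c_j$ to minimize
$$\sum_k\pi_k\big[H_k(r_k(x))-y^j_kr_k(x)\big]+\rho\|x-c_{j-1}\|.$$
The sum over $k$ is nonnegative everywhere, and is at most $2\theta$ at $c_{j-1}$. So a minimizer exists, and $\|c_j-c_{j-1}\|\le2\theta/\rho$.

Let $\tilde y_k\equiv H_k'(r_k(c_j))$, which is $r_k(c_j)/(\theta\omega_k)$ clipped to $[-1,1]$. The optimality condition for $c_j$ gives $\|\Lambda(\tilde y-y^j)\|_*\le\rho$.

By (4), $|r_k(x_j)-r_k(c_j)|\le\rho\theta\omega_k$. Put $s_k\equiv\operatorname{sgn}r_k(x_j)$, so that $\Lambda s=G_\pi(x_j)$. If $|\tilde y_k|>\rho$, then $s_k=\operatorname{sgn}\tilde y_k$, and so $|2\tilde y_k-s_k|\le1$. Otherwise $|2\tilde y_k-s_k|\le1+2\rho$.

Define $y^{j+1}$ by clipping $2\tilde y-s$ to $[-1,1]$. If $|r_k(c_j)|\ge\theta\omega_k$, then $\tilde y_k=s_k=\operatorname{sgn}r_k(c_j)$, so $y^{j+1}$ is adapted to $c_j$. Also $\|\tilde y-(s+y^{j+1})/2\|_\infty\le\rho$. Hence
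$$\big\|\Lambda y^j-\tfrac12G_\pi(x_j)-\tfrac12\Lambda y^{j+1}\big\|_*\le2\rho .$$
Adding these bounds with weights $2^{1-j}$ gives a total error of at most $4\rho+2^{-J}\le5\rho$. Finally,
$$\|x_j-z\|\le2J\theta/\rho+\rho\theta\le\rho.$$
∎

## 4 A Matching Algorithm

Until Theorem 4.5, assume that $\|b\|_1\le1$ and $\epsilon\le1/4$. Put $\rho\equiv\epsilon/500$, and assume that each reported subgradient is within $\rho$ of the true one in $\|\cdot\|_*$. We will show that some query has value at most $F(\hat x)+\epsilon$.

### 4.1 The iteration

Take $J$ and $\lambda$ from Section 3. Let $T=2^\kappa$ be the least power of two that is at least $C_2\,\epsilon^{-1}\ln^{5/2}(d/\epsilon)$, where $C_2$ is a large absolute constant. Put
$$Q\equiv TJ,\quad\zeta\equiv\frac{\rho\lambda}{dQ^2},\quad K\equiv\lceil7d/\zeta\rceil,\quad L\equiv\ln(2K+1),\quad\eta\equiv\frac1{56(\kappa+1)\sqrt L}.$$
The models for row $i$ are supported on the grid $\Gamma_i\equiv\{k\zeta\omega_i:k\in\mathbb Z,\ |k|\le K\}$.

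The regularizer is a symmetrized entropy, similar to that of [GHS20]:
$$h(x)\equiv\sum_i\omega_i\,\phi(a_ix/\omega_i),\qquad\phi(u)\equiv(1+|u|)\ln(1+|u|)-|u| .$$
We have $0\le\phi(u)\le|u|\ln(1+|u|)$. So by (4),
$$0\le h(x)\le H\equiv2\ln(1+2d)\quad\text{when }\|x\|\le2.$$
Let $D(x,x')\equiv h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$. Since $\phi''(u)=1/(1+|u|)$,
$$D(x,x')\ge\sum_i\frac{(a_ix-a_ix')^2}{2\,(\omega_i+\max\{|a_ix|,|a_ix'|\})}.\tag{5}$$

Say that a query $x$ *crowds* row $i$ if $|a_ix-a_ix'|\le\zeta\omega_i$ for some earlier query $x'$ of the iteration. If $x$ is uniform in a cube of half-width $\lambda$, then by (4) the density of $a_ix$ is at most $1/(2\lambda\omega_i)$. So $x$ crowds row $i$ with probability at most $Q\zeta/\lambda$. Every such cube therefore contains a point that crowds rows of total weight at most $Q\zeta/\lambda$, and we always choose such a point.

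A row that is never crowded is called *good*. The rows that are not good have total weight at most $Q^2\zeta/\lambda=\rho/d$.

Start with $P_0\equiv\{x:\|x\|\le2\}$ and $p_0\equiv0$. Let the first model $\pi_1$ be uniform on each grid. For $t=1,\dots,T$, do the following.

1. Let $z_t$ minimize $\eta F_{\pi_t}(x)+D(x,p_{t-1})$. Then
$$g_t\equiv(\nabla h(p_{t-1})-\nabla h(z_t))/\eta$$
belongs to $\partial F_{\pi_t}(z_t)$.
2. Apply Lemma 3.1 to $g_t$, choosing the points $x_{t1},\dots,x_{tJ}$ within their cubes as just described. Query them in one round. Let $G_t$ be the sum of the reported subgradients, with weights $2^{-j}$.
3. Let $P_t\equiv\{x\in P_{t-1}:\langle G_t,z_t-x\rangle\ge\epsilon/4\}$. Stop if $P_t$ is empty. Otherwise let $p_t$ minimize $h$ on $P_t$.
4. Put $v_t\equiv z_t-p_t$, and for each row and each real $\beta$ define
$$\ell_{ti}(\beta)\equiv(a_iv_t)\sum_j2^{-j}\operatorname{sgn}(a_ix_{tj}-\beta),\qquad V_{ti}\equiv\omega_i^2+\sum_{s\le t}(a_iv_s)^2 .$$
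The next model gives each $\beta\in\Gamma_i$ probability
$$\pi_{t+1,i}(\beta)\ \propto\ \exp\Big(\sqrt{L/V_{ti}}\,\sum_{s\le t}\ell_{si}(\beta)\Big).$$

The subgradient is never separated into its rows. The models learn about $b$ only through the position of $p_t$.

### 4.2 Analysis of the iteration

**Lemma 4.1** *We have $\|z_t\|\le5$ and $\|x_{tj}\|\le6$. Also $\|z_t-x\|\le7$ for every $x\in P_0$.*

**Proof:** Let $\Delta\equiv\|z_t-p_{t-1}\|$. Every model is 1-Lipschitz for $\|\cdot\|$, so the choice of $z_t$ gives $D(z_t,p_{t-1})\le\eta\Delta$. By (5) and the Cauchy–Schwarz inequality,
$$\Delta^2\le2D(z_t,p_{t-1})\,(1+\|p_{t-1}\|+\Delta)\le2\eta\Delta(3+\Delta).$$
Since $\eta\le1/4$, it follows that $\Delta\le3$. The claims follow from this and Lemma 3.1. ∎

The next two lemmas assume that all $T$ steps are completed. The first is the usual second-order bound for exponential weights [CMS07, REGK14], applied to the possible values of $b_i$.

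**Lemma 4.2** *For every good row $i$,*
$$\sum_t\big[\ell_{ti}(b_i)-\mathbb E_{\beta\sim\pi_{ti}}\ell_{ti}(\beta)\big]\le7\sqrt{LV_{Ti}} .$$

**Proof:** The numbers $a_ix_{tj}$ lie in $[-6d\omega_i,6d\omega_i]$, and any two differ by more than $\zeta\omega_i$. So each open interval into which they cut the real line contains a point of $\Gamma_i$.

If $b_i$ lies in one of these intervals, a grid point in the same interval gives the same signs as $b_i$ at every query. If $b_i$ is one of the numbers $a_ix_{tj}$, its signs are the average of those of grid points in the two neighboring intervals. In either case, dropping the index $i$,
$$\sum_t\ell_t(b_i)\le\max_{\beta\in\Gamma}S_T(\beta),\qquad\text{where }S_t\equiv\sum_{s\le t}\ell_s .$$

Put $V_0\equiv\omega^2$, $u_t\equiv|a_iv_t|$ and $\tau_t\equiv\sqrt{V_{t-1}/L}$, and define
$$\Psi_t(\tau)\equiv\tau\ln\Big(\frac1{|\Gamma|}\sum_{\beta\in\Gamma}e^{S_t(\beta)/\tau}\Big).$$
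This is nonincreasing in $\tau$, by the power mean inequality. Also $\Psi_0=0$ and $\Psi_T(\tau_T)\ge\max S_T-\tau_TL$. Since $|\ell_t|\le u_t$, Hoeffding's lemma and the trivial bound give
$$\Psi_t(\tau_t)-\Psi_{t-1}(\tau_t)=\tau_t\ln\mathbb E_{\pi_t}e^{\ell_t/\tau_t}\le\mathbb E_{\pi_t}\ell_t+\min\Big\{\frac{u_t^2}{2\tau_t},\,2u_t\Big\}.$$

The minimum is at most $3\sqrt L\,u_t^2/\sqrt{V_t}$. To see this, use its first entry when $u_t^2\le V_{t-1}$, and its second entry otherwise. The $\tau_t$ are nondecreasing, and $\sum_tu_t^2/\sqrt{V_t}\le2\sqrt{V_T}$. Summing over $t$ therefore gives
$$\max S_T-\sum_t\mathbb E_{\pi_t}\ell_t\le6\sqrt{LV_T}+\tau_TL\le7\sqrt{LV_T}.$$
∎

These errors must now be added over the rows. The key point is that their sum depends on $T$ only through a logarithm, apart from a term that the proximal steps will cancel. Define
$$E\equiv\sum_t\big[D(p_t,z_t)+D(z_t,p_{t-1})\big].$$
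The sets $P_t$ are nested and convex, so $\langle\nabla h(p_s),p_t-p_s\rangle\ge0$ for $s\le t$. That is,
$$D(p_t,p_s)\le h(p_t)-h(p_s)\qquad(s\le t).\tag{6}$$

**Lemma 4.3** *We have $\sum_i\sqrt{V_{Ti}}\le8(\kappa+1)(H+E)$.*

**Proof:** Let $f_i(x)\equiv\sqrt{\omega_i+|a_ix|}$. By (5),
$$\sum_i(f_i(x)-f_i(x'))^2\le2D(x,x').\tag{7}$$
Let $R_i$ be the largest value of $f_i^2$ at any of the points $p_t$ and $z_t$. We bound $\sum_iR_i$ by the Rademacher–Menshov argument.

Each interval $[0,t]$ is a union of at most $\kappa+1$ dyadic subintervals of $[0,T]$. Hence
$$\max_t\,(f_i(p_t)-f_i(p_0))^2\le(\kappa+1)\sum_{[s,s']\text{ dyadic}}(f_i(p_{s'})-f_i(p_s))^2 .$$
Sum over $i$. By (6) and (7), each of the $\kappa+1$ dyadic levels contributes at most $2H$ to the sum over intervals. So the total is at most $2(\kappa+1)^2H$.

By (7) we also have $\sum_i\max_t(f_i(z_t)-f_i(p_t))^2\le2E$. Since $\sum_if_i(p_0)^2=1$, it follows that
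$$\sum_iR_i\le3\big(1+2(\kappa+1)^2H+2E\big)\le9(\kappa+1)^2H+6E .$$

Next, (5) gives $\sum_i\sum_t(a_iv_t)^2/R_i\le2E$. By the Cauchy–Schwarz inequality,
$$\sum_i\sqrt{V_{Ti}}\le1+\Big(2E\sum_iR_i\Big)^{1/2}\le1+5(\kappa+1)\sqrt{HE}+4E .$$
The lemma follows, since $H\ge1$ and $\sqrt{HE}\le(H+E)/2$. ∎

**Lemma 4.4** *Some query has $F(x_{tj})\le F(\hat x)+\epsilon$.*

**Proof:** Suppose not. We have $\hat x\in P_0$, because $\|\hat x\|\le F(\hat x)+\|b\|_1\le2$. By convexity, $\langle G(x_{tj}),x_{tj}-\hat x\rangle>\epsilon$ for every query.

Replacing $x_{tj}$ by $z_t$ in the second argument loses at most $\rho$. Replacing $G(x_{tj})$ by the reported vector loses at most $7\rho$, by Lemma 4.1. The weights $2^{-j}$ add up to at least $1/2$, so
$$\langle G_t,z_t-\hat x\rangle\ge(\epsilon-8\rho)/2\ge\epsilon/4 .$$
Thus $\hat x$ lies in every $P_t$, and all $T$ steps are completed.

Since $p_t\in P_t$, we have $\epsilon/4\le\langle G_t,v_t\rangle$. By the definition of $\ell_{ti}$,
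$$\sum_j2^{-j}\big\langle G(x_{tj})-G_{\pi_t}(x_{tj}),\,v_t\big\rangle=\sum_i\big[\ell_{ti}(b_i)-\mathbb E_{\pi_{ti}}\ell_{ti}\big].$$
We use this to compare $\langle G_t,v_t\rangle$ with $\langle g_t,v_t\rangle$. As $\|v_t\|\le7$, there are three small errors.

- The errors in the reported subgradients contribute at most $7\rho$.
- The error in Lemma 3.1 contributes at most $35\rho$.
- By (4), the rows that are not good contribute at most $2\cdot7d\cdot(\rho/d)=14\rho$.

These total $56\rho\le\epsilon/8$. Summing over $t$ and applying Lemmas 4.2 and 4.3,
$$\frac{T\epsilon}8\le\sum_t\langle g_t,v_t\rangle+56(\kappa+1)\sqrt L\,(H+E)=\sum_t\langle g_t,v_t\rangle+\frac{H+E}\eta .$$

From the definitions of $g_t$ and $D$,
$$\eta\langle g_t,v_t\rangle=D(p_t,p_{t-1})-D(p_t,z_t)-D(z_t,p_{t-1}).$$
By (6), the right side sums to at most $H-E$. The terms in $E$ cancel, leaving
$$T\epsilon\le16H/\eta=896\,(\kappa+1)\sqrt L\,H .$$

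Now $H=O(\ln(d/\epsilon))$, while $\kappa+1$ and $L$ are both $O(\ln(d/\epsilon)+\ln C_2)$. The right side is therefore $O\big((1+\ln C_2)^{3/2}\ln^{5/2}(d/\epsilon)\big)$. The left side is at least $C_2\ln^{5/2}(d/\epsilon)$. This is a contradiction when $C_2$ is large enough. ∎

**Theorem 4.5** *For every $n\times d$ matrix $A$ and $0<\epsilon\le1/4$, there is a deterministic algorithm that finds an $\epsilon$-solution for every $b$, given $(\epsilon/2000)$-accurate answers. It uses $O(\epsilon^{-1}\log^{5/2}(d/\epsilon))$ rounds, each of $O(\log(1/\epsilon))$ queries.*

**Proof:** Put $\delta\equiv\epsilon/2000$. A query at $0$ gives $\|b\|_1$ within a factor $1\pm\delta$. If the reported value is zero, then $b=0$ and we return $0$. Otherwise rescale $b$ and $x$ together so that $1/2\le\|b\|_1\le1$; this does not change the subgradients.

Run the iteration with $\epsilon/4$ in place of $\epsilon$, and return the query with the smallest reported value. By Lemma 4.4, its true value is at most
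$$F(\hat x)+\epsilon/4+2\delta\le F(\hat x)+\epsilon\|b\|_1.$$
∎

**Corollary 4.6** *Suppose $F(\hat x)>0$ and the answers are exact. For $\epsilon\le1/4$, a vector within a ratio $1+\epsilon$ of optimum can be found deterministically with*
$$O\Big(\epsilon^{-1}\log^{7/2}(d/\epsilon)+\log^{5/2}(2d)\,\log\frac{\|b\|_1}{F(\hat x)}\Big)$$
*queries.*

**Proof:** Find a $\frac14$-solution $x$. If $F(x)\le F(0)/2$, move the origin to $x$ and repeat. This can happen at most $\log_2(\|b\|_1/F(\hat x))$ times. Otherwise $F(0)/2<F(\hat x)+F(0)/4$, so $F(0)<4F(\hat x)$. An $(\epsilon/4)$-solution is then within the required ratio. ∎

## 5 Concluding Remarks

Theorems 2.5 and 4.5 determine the deterministic query complexity for $d\ge C\epsilon^{-6}$, up to a factor $O(\log^{7/2}(d/\epsilon))$. So the $1/\epsilon^2$ in Clarkson's count of subgradient steps can be reduced to nearly $1/\epsilon$. No conditioning or choice of steps can reduce it further without a polynomial dependence on $d$. Theorem 2.6 gives the same conclusion for randomized algorithms, when answers are accurate only to within a small fixed power of $\epsilon$.

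Randomized algorithms with exact answers are not covered by either lower bound. The adversary of Theorem 2.5 builds $b$ from the queries, and we do not know whether random queries can do better than $1/\epsilon$ for every matrix. We also have not determined the complexity when $d$ is small compared with $\epsilon^{-6}$.

The algorithm of Section 4 uses the rows of $A$ in an essential way and solves large convex programs between rounds. It shows what subgradients can reveal, but gives no improvement in running time. It would be interesting to reach the same number of queries with steps as cheap as those of [Cla05].
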